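\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myremark}[theorem]{Remark}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{Almost Global Circumnavigation of an Unknown Target in Three Dimensions Using Memoryless Range and Range Rate Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives two memoryless, time-invariant control algorithms with which a constant-speed UAV, steered by its three body rates, circumnavigates an unknown target in three dimensions. Only range and range rate are measured. The first algorithm is smooth. For a stationary target and a small enough roll gain, it produces circular motion at the desired range from every initial state, apart from exactly one trajectory of the relative motion. No smooth memoryless algorithm can have fewer exceptions. The orbit is exponentially stable if its plane is offset from the target by any positive distance, and attracting but unstable if the offset is zero. The second algorithm uses a positive offset and adds a small signum term. For every target trajectory of sufficiently small speed and acceleration, it drives the range error to zero from almost every initial state. Both algorithms can meet any turn rate limit above the one needed to hold the desired range from a stationary target.
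\end{abstract}

\begin{keywords}
Circumnavigation, UAV, Range Measurements
\end{keywords}

\section{Introduction}

An Unmanned Aerial Vehicle (UAV) that has lost satellite navigation can often still measure its distance to a target. A basic task in this situation is \emph{circumnavigation}, in which the UAV approaches the target and then orbits it at a prescribed range. In~\cite{Shames12}, this task was solved for an agent that knows its own position. In~\cite{Cao13}, Cao, Muse, Casbeer and Kingston showed that neither position nor an estimator is needed in the plane. A function of the current range and range rate steers a unicycle to the orbit from every initial state. Later work removed the range rate measurement~\cite{Cao15} and studied noise~\cite{Hashemi13}. Moving targets were treated by sliding mode control in~\cite{Matveev11} and by a PD-like law in~\cite{Dong20}, for a vehicle that starts far enough away.

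These feedback laws rely on a fact of planar geometry: the range rate determines the bearing up to its sign. In space, range and range rate place the target only somewhere on a circle around the longitudinal axis of the UAV. Three-dimensional designs have therefore used further resources. In~\cite{Shames12}, the agent uses its position and a time-periodic law. In~\cite{Matveev18}, a nonlocal result for several moving targets was obtained for a vehicle that senses a fixed direction and its own altitude along it. The source seeking schemes in~\cite{Cochran09,Abdelgalil22,Suttner23} use filters or periodic excitation, and their averaging analysis gives local or practical convergence.

This paper considers the three-dimensional problem with exactly the resources of~\cite{Cao13}. The UAV has no position, attitude or altitude measurement, no memory and no clock. There are two contributions. First, for a stationary target and a small roll gain, an explicit smooth law is shown to produce the desired orbit from all initial states outside a single trajectory of the relative motion (Theorem~\ref{th:main}). This exceptional set cannot be removed. Second, a non-smooth version achieves zero asymptotic range error from almost every initial state when the target follows an unknown trajectory of small speed and acceleration (Theorem~\ref{th:moving}). A weak, slowly varying uniform wind is covered as well. We know of no earlier almost global result on exact circumnavigation in space with these resources. The planar results~\cite{Matveev11,Dong20} give explicit bounds on the target motion, whereas ours are only shown to be positive.

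Several ideas are borrowed. Steering along a helix whose curvatures respond to a scalar stimulus is the helical klinotaxis of swimming cells~\cite{Crenshaw93,Friedrich07}. The coupling that selects one side of the orbital plane resembles the Nos\'e--Hoover thermostat~\cite{Hoover85}. Volume expansion was used to prove almost global convergence in~\cite{Rantzer01}. The limitations in Theorem~\ref{th:limits}, included to show that Theorem~\ref{th:main} is sharp, are related to an obstruction of Coron~\cite{Coron94}. That obstruction was extended in~\cite{Brivadis20} to linear systems with a singular skew-symmetric drift and a radially symmetric output.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:algorithm} gives the first algorithm. Section~\ref{sec:stable} studies circular motions, and Section~\ref{sec:main} proves convergence. The second algorithm is analyzed in Section~\ref{sec:new}. Section~\ref{sec:conclusion} concludes.

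\section{Problem Statement}\label{sec:problem}

The UAV has position $p\in\R^3$ and attitude $Q\in SO(3)$, with kinematics
\begin{equation}\label{eq:dynamics}
\dot p=VQe_1,\qquad \dot Q=Q\,\Omega^\times .
\end{equation}
Here $e_1,e_2,e_3$ is the standard basis, $\Omega^\times v=\Omega\times v$, and the input $\Omega\in\R^3$ consists of the roll, pitch and yaw rates. The target has unknown position $p_T(t)$ and velocity $w=\dot p_T$. A spatially uniform wind is included by subtracting it from $w$. The range is $r=|p_T-p|$, and the objective is to orbit the target with $r(t)\to r_d$ for a given $r_d>0$. The assumptions are:
\begin{itemize}
\item[1.] The speed $V>0$ is constant and known;
\item[2.] $r$ and $\dot r$ are measured exactly; and
\item[3.] $\Omega$ is a function of the current pair $(r,\dot r)$ alone.
\end{itemize}

The position of the target in the body frame, $q=(x,y,z)=Q^T(p_T-p)$, obeys
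\begin{equation}\label{eq:q}
\dot q=-Ve_1-\Omega\times q+Q^Tw .
\end{equation}
The target is stationary until Section~\ref{sec:new}. In that case $r=|q|$ and $r\dot r=-Vx$, so the closed loop is an autonomous system on $\R^3$, called the \emph{relative motion}.

The designer selects the radius $a\in(0,r_d]$ of the circle to be flown. Its plane will lie at distance $b=\sqrt{r_d^2-a^2}$ from the target. From now on, $a$ is the unit of length and $a/V$ is the unit of time. Thus
\[
V=1,\qquad r_d^2=1+b^2,\qquad b\ge0 .
\]

\section{Algorithm}\label{sec:algorithm}

Define three functions of the range,
\[
h=\sqrt{1+r^2},\qquad \Delta=r^2-r_d^2,\qquad \mu=\frac{b^2+\Delta^2}{h^6}.
\]
The first control algorithm is
\begin{equation}\label{eq:law}
\Omega=\Big(\tau,\ -k\frac{r\dot r}{h},\ 1\Big),\qquad \tau=\varepsilon\mu\Delta ,
\end{equation}
where $0<k\le1$ and $\varepsilon>0$. The yaw rate is constant, the pitch rate responds to the range rate, and the roll rate responds to the range error. All three are bounded.

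Let $\eta=y-1$ and $\xi=(x,\eta,z)=q-e_2$. We use $q$ and $\xi$ interchangeably as coordinates. The relative motion is $\dot\xi=f(\xi)$, where $f$ is the smooth vector field given by
\begin{equation}\label{eq:closed}
\begin{aligned}
\dot x&=\eta-kxz/h,\\
\dot\eta&=-x+\tau z,\\
\dot z&=kx^2/h-\tau(1+\eta).
\end{aligned}
\end{equation}
Solutions exist for all $t\in\R$ because $|\dot r|\le1$.

The design can be read from~\eqref{eq:closed}. The pair $(x,\eta)$ is an oscillator that is at rest when the yaw circle has the target on its axis. It is damped for $z>0$ and excited for $z<0$. Its oscillation increases $z$, so the UAV turns over when the target is on the wrong side. The roll rate then moves the circle along its axis until the range is correct.

\section{Stable Motion}\label{sec:stable}

At an equilibrium of the relative motion, $\Omega$ is constant and $\Omega\times q=-e_1$. The UAV then flies a circle whose axis contains the target.

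\begin{definition}
A \emph{circular motion} is an equilibrium of the relative motion. It is \emph{centered} if $\Omega\cdot q=0$, that is, if the target is the center of the circle.
\end{definition}

We first record what no memoryless algorithm can do.

\begin{theorem}\label{th:limits}
Let the target be stationary. Let $\Omega(r,\dot r)$ be any continuous function on $[0,\infty)\times[-1,1]$ for which the relative motion has unique solutions.
\begin{itemize}
\item[(i)] For every $R_0>0$, some solution has $r(t)\ge R_0$ for all $t\ge0$.
\item[(ii)] No centered circular motion is asymptotically stable.
\item[(iii)] If $|\Omega|\le\bar\omega$ and $r(t)\to r_d$ along some solution, then $\bar\omega\ge V/r_d$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\varrho\ge|q|$, put $g(q,\varrho)=-e_1-\Omega(\varrho,-x/|q|)\times q$, with $g(0,\varrho)=-e_1$. This map is continuous, and the closed-loop field is $g_0(q)=g(q,|q|)$. If $g(q,\varrho)=0$, taking the inner product with $q$ gives $x=0$. Hence $\Omega(\varrho,0)\times q'=-e_1$ for every $q'$ on the line $q+\R\,\Omega(\varrho,0)$, and these points also have zero first coordinate. Therefore:

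$(*)$ If $g(q,\varrho)=0$, each point of norm $\varrho$ on this line is an equilibrium. There is at least one such point, and there are two if $\varrho>|q|$.

(i) Suppose that every solution enters $B=\{|q|<R_0\}$. By compactness, for each compact set there is a $T$ such that all solutions starting in it visit $B$ during $[1,T]$. Applying this repeatedly to $\bar B$ gives an $R_1$ such that solutions from $\bar B$ stay in $\{|q|<R_1\}$ forever. Thus no equilibrium or periodic orbit meets the sphere $|q|=R_1$, and the flow $\phi_t$ maps this sphere into the open ball at some time $T'$. The maps $(q-\phi_t(q))/t$, $0<t\le T'$, do not vanish on the sphere and tend to $-g_0$ as $t\to0$. So $-g_0$ has degree one on the ball.

Now consider $g(q,(1-\vartheta)|q|+\vartheta R_1)$ for $|q|\le R_1$ and $\vartheta\in[0,1]$. By $(*)$, a zero with $|q|=R_1$ or with $\vartheta=1$ would give an equilibrium on the sphere. Hence $g_0$ has degree zero, a contradiction.

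(ii) An asymptotically stable equilibrium $q^\star$ is isolated and has nonzero index~\cite[Thm.~52.1]{KZ84}. So for small $\vartheta>0$ the field $g(q,|q|+\vartheta)$ has a zero $q_\vartheta$, with $q_\vartheta\to q^\star$ as $\vartheta\to0$. By $(*)$, each such zero gives two distinct equilibria. If $q^\star$ is centered, the limiting line is tangent to the sphere $|q|=|q^\star|$ at $q^\star$. Both equilibria then tend to $q^\star$, which contradicts isolation.

(iii) We have $\frac{d^2}{dt^2}(r^2/2)=-\dot x\ge1-\bar\omega r$. If $\bar\omega r_d<1$, this is incompatible with $r\to r_d$.
\end{proof}

For the algorithm~\eqref{eq:law}, define
\[
q^\pm=(0,1,\pm b),\qquad \alpha=\frac{kb}{h_d},\qquad \beta=\frac{2\varepsilon b^3}{h_d^6},
\]
where $h_d=\sqrt{1+r_d^2}$. Note that $\alpha<1$.

\begin{theorem}\label{th:local}
The circular motions of~\eqref{eq:closed} are $q^+$ and $q^-$. Both have $r=r_d$ and $\Omega=e_3$. If $b>0$ and $\beta<\alpha$, then $q^+$ is locally exponentially stable.
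\end{theorem}

\begin{proof}
At an equilibrium $x=-r\dot r=0$. Then~\eqref{eq:closed} gives $\eta=0$ and $\tau=0$, so $\Delta=0$ and $z=\pm b$. If $b>0$, then $\zeta=(x,\eta,\Delta/2)$ is a coordinate system near $q^+$, in which the linearization is
\begin{equation}\label{eq:J}
J=\begin{bmatrix}-\alpha&1&0\\-1&0&\beta\\-1&0&0\end{bmatrix}.
\end{equation}
Its characteristic polynomial $\nu^3+\alpha\nu^2+\nu+\beta$ is Hurwitz for $0<\beta<\alpha$.
\end{proof}

By Theorem~\ref{th:limits}(i), at least one trajectory must fail to reach the orbit. The next section shows that only one does.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{th:main}
Consider~\eqref{eq:dynamics} under the algorithm~\eqref{eq:law}, with a stationary target, $b\ge0$ and $0<k\le1$. There is an $\varepsilon_0(b,k)>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$.
\begin{itemize}
\item[(i)] The relative motion has exactly one trajectory $\Gamma\subset\R^3$ along which $r(t)\to\infty$ as $t\to\infty$. It tends to $q^-$ as $t\to-\infty$.
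\item[(ii)] If $q(0)\notin\Gamma$, then $r\to r_d$, $\dot r\to0$ and $\Omega\to e_3$. More precisely, $q(t)\to q^+$ or $q(t)\equiv q^-$.
\item[(iii)] If $b>0$, the convergence in (ii) is exponential, and the path of the UAV converges to a fixed circle.
\end{itemize}
\end{theorem}

The proof uses a function that increases along solutions, and three lemmas. In this section, $c$ and $C$ denote positive constants that depend only on $b$ and $k$ and may change from line to line.

\begin{definition}
Let $\rho=\sqrt{x^2+\eta^2}$, $R=|\xi|$ and $S=R^2+b^2$. Where $S>0$, let
\begin{gather*}
\gamma(S)=\frac2S+\frac{S-2b^2}{S\sqrt{1+S}},\qquad
\chi=\frac1S\Big(1+\frac{R^2}{\sqrt{1+S}}\Big),\\
Z=z+\frac{kx\eta}{4h},\qquad \Psi=\frac12\int_1^S\gamma,\qquad \Vcal=Ze^{-\Psi}.
\end{gather*}
\end{definition}

The function $\Vcal$ is smooth on $\R^3$ if $b>0$, and away from $q^+=q^-$ if $b=0$. Since $|Z|\le Ch$ and $\Psi/\sqrt S\to1$ as $S\to\infty$, it tends to zero at infinity. Direct computation gives
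\begin{equation}\label{eq:ident}
\begin{gathered}
\Delta=R^2-b^2+2\eta,\qquad \dot S=-2\tau z,\\
\gamma R^2-1=\chi(R^2-b^2).
\end{gathered}
\end{equation}
The quantities $h$, $1+R$ and $\sqrt{1+S}$ are within constant factors of one another. Also $|\Delta|\le S+2\sqrt S\le Ch\sqrt S$. It follows that
\begin{equation}\label{eq:bounds}
\begin{gathered}
ch/S\le\chi\le Ch/S,\qquad |\gamma|\le C\chi,\\
\mu\le CS/h^4,\qquad |\tau|\le C\varepsilon .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:lyap}
Along~\eqref{eq:closed},
\begin{equation}\label{eq:Zdot}
\dot Z\ge\frac{k\rho^2}{8h}+\tau\Big(\frac{kxz}{4h}-1-\eta\Big).
\end{equation}
If $\varepsilon$ is small enough, then wherever $S>0$,
\begin{equation}\label{eq:Vdot}
e^{\Psi}\dot\Vcal\ge\frac{k\rho^2}{16h}+\frac{\varepsilon}{2}\mu\chi\Delta^2 .
\end{equation}
In particular, $\dot\Vcal>0$ away from $q^\pm$.
\end{lemma}

\begin{proof}
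Using $\dot h=-x/h$, one obtains
\begin{align*}
\dot Z={}&\frac{k}{4h}\Big[3x^2+\eta^2-\frac{kz}{h}x\eta+\frac{\eta}{h^2}x^2\Big]\\
&+\tau\Big(\frac{kxz}{4h}-1-\eta\Big).
\end{align*}
Since $k|z|\le h$ and $|\eta|\le1+r\le\sqrt2\,h^2$, the square bracket is at least $(\frac52-\sqrt2)x^2+\frac12\eta^2\ge\frac12\rho^2$. This proves~\eqref{eq:Zdot}.

By~\eqref{eq:ident}, $e^\Psi\dot\Vcal=\dot Z+\gamma\tau zZ$ and
\[
\gamma z^2-1=\chi\Delta-2\chi\eta-\gamma\rho^2 .
\]
Hence $e^\Psi\dot\Vcal\ge k\rho^2/(8h)+\tau\chi(\Delta+E)$, where
\[
E=-2\eta+\frac{\gamma}{\chi}\Big(\frac{kx\eta z}{4h}-\rho^2\Big)
+\frac1\chi\Big(\frac{kxz}{4h}-\eta\Big).
\]
From~\eqref{eq:bounds}, $|E|\le C(\rho+\rho^2+\rho S/h)\le C\rho h$ and $\mu\chi\le C/h^3$. Therefore
\begin{align*}
\tau\chi(\Delta+E)&=\varepsilon\mu\chi(\Delta^2+\Delta E)\\
&\ge\frac\varepsilon2\mu\chi(\Delta^2-E^2)
\ge\frac\varepsilon2\mu\chi\Delta^2-C\varepsilon\frac{\rho^2}{h}.
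\end{align*}
Taking $C\varepsilon\le k/16$ gives~\eqref{eq:Vdot}. Its right side vanishes only if $\rho=\Delta=0$, that is, at $q^\pm$.
\end{proof}

The next lemma locates the solutions that escape. For use in Section~\ref{sec:new}, it is stated for the perturbed system
\begin{equation}\label{eq:pert}
\dot\xi=f(\xi)+d,\qquad d=-\Omega'(t)\times q+w'(t),
\end{equation}
where $\Omega'$ and $w'$ are measurable and $|\Omega'|,|w'|\le\sigma$. Since $q\cdot(\Omega'\times q)=0$ and $\xi=q-e_2$,
\begin{equation}\label{eq:d}
|d|\le2\sigma h,\qquad |\xi\cdot d|\le3\sigma h .
\end{equation}

\begin{lemma}\label{lem:cone}
Let $\varepsilon+\sigma$ be small enough. If a solution of~\eqref{eq:pert} has $R\to\infty$ and $Z<0$ for all large $t$, then for all large $t$,
\[
z<0\quad\text{and}\quad\rho^2\le C(\varepsilon+\sigma)R^2 .
\]
\end{lemma}

\begin{proof}
Consider times so large that $Z<0$ and $\frac12\le R/h\le2$. Put $u=(x,\eta)/R$ and $A=1+Z/R$. Then $A<1$ and $|A-1-z/R|\le|u|^2/4$.

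If $z<0$, then $z/R=-\sqrt{1-|u|^2}$, so $|u|^2/4\le A\le2|u|^2$. If $z\ge0$, then $A\ge3/4$, and $Z<0$ forces $|u|^2>15/16$. Thus $A\le2|u|^2$ in both cases.

Along $f$ we have $\dot R=-\tau z/R$. Moreover $|\nabla Z|\le C$, so $|\nabla A|\le C/R$. From~\eqref{eq:bounds}, \eqref{eq:Zdot} and~\eqref{eq:d},
\[
\dot A\ge\frac{k}{16}|u|^2-C(\varepsilon+\sigma)\ge\frac{k}{32}A-C(\varepsilon+\sigma).
\]
If the last expression were ever positive, $A$ would grow without bound. Hence $A\le C(\varepsilon+\sigma)$, with a new $C$. For small $\varepsilon+\sigma$ this excludes $z\ge0$, and $|u|^2\le4A$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:unique}
If $\varepsilon$ is small enough, at most one trajectory of~\eqref{eq:closed} has $R\to\infty$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Along such a trajectory $\Vcal$ increases strictly to zero, so $Z<0$. By Lemma~\ref{lem:cone} with $\sigma=0$, eventually $z<0$ and $|u|^2\le C\varepsilon$. With $m=\sqrt{1-|u|^2}$, the equations become $\dot R=\tau m$ and
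\begin{align*}
\dot u_1&=u_2+k(R/h)mu_1-\tau mu_1/R,\\
\dot u_2&=-u_1-\tau m-\tau mu_2/R .
\end{align*}
Here $h^2=R^2+2Ru_2+2$ and $\Delta=R^2+2Ru_2-b^2$. So $R/h$ and $\tau/\varepsilon$ are smooth functions of $(u,1/R)$ near the origin, independent of $\varepsilon$ and equal to one when $1/R=0$. In particular $\dot R>0$ eventually, and $R$ can serve as the independent variable:
\[
\varepsilon\frac{du}{dR}=G(u,1/R,\varepsilon),\qquad
D_uG(0,0,0)=\begin{bmatrix}k&1\\-1&0\end{bmatrix},
\]
with $G$ smooth near the origin.

Both eigenvalues of this matrix have positive real part. Hence there is a positive definite $M$ such that $M D_uG+(D_uG)^TM\succeq I$ on a ball around the origin of $(u,1/R,\varepsilon)$-space. The ball depends only on $b$ and $k$. For small $\varepsilon$, any two escaping trajectories lie in it for all large $R$. Their difference $\tilde u(R)$ then satisfies
\[
\varepsilon\frac{d}{dR}\big(\tilde u^TM\tilde u\big)\ge|\tilde u|^2 .
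\]
So $\tilde u$ is zero or grows exponentially. It is bounded, and therefore the trajectories coincide.
\end{proof}

The main theorem now follows.

\noindent\textit{Proof of Theorem~\ref{th:main}:}
A nonconstant solution never meets $q^\pm$, so $\Vcal$ increases strictly along it. Suppose that it has a forward or backward limit point $\bar q\ne q^\pm$. Then $\Vcal$ is constant on the trajectory through $\bar q$, contrary to Lemma~\ref{lem:lyap}. Limit sets in $\R^3\cup\{\infty\}$ are connected. In each time direction, the solution therefore tends to $q^+$, to $q^-$ or to infinity.

If $b>0$, then $\Vcal(q^-)<0<\Vcal(q^+)$, so $\Vcal$ attains its maximum and its minimum. At such points $\dot\Vcal=0$. Thus $q^+$ is the only maximizer and $q^-$ the only minimizer, and no nonconstant solution tends to $q^-$ in forward time. If $b=0$, the two points coincide. In both cases, every nonconstant solution that does not escape tends to $q^+$.

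Theorem~\ref{th:limits}(i) with $R_0>r_d$ gives a solution that tends to neither equilibrium, and so escapes. Its trajectory $\Gamma$ is unique by Lemma~\ref{lem:unique}. On $\Gamma$, the function $\Vcal$ is negative and decreases in backward time, so the backward limit is $q^-$. This proves (i) and (ii).

For (iii), take $\varepsilon$ so small that $\beta<\alpha$. By Theorem~\ref{th:local}, $q$ and $\Omega$ converge exponentially. The derivative of $Q(t)\exp(-te_3^\times)$ is then integrable, so this matrix has a limit. Hence $p=p_T-Qq$ converges to a uniform motion on a fixed circle.\hfill$\blacksquare$

\begin{myremark}\label{rem:sharp}
Theorem~\ref{th:main} meets all three limits in Theorem~\ref{th:limits}. Exactly one trajectory fails, so the failing initial states $(p,Q)$ form a set of codimension two. The orbit is exponentially stable for every $b>0$. For $b=0$ it attracts every state off $\Gamma$, but it is unstable because $\Gamma$ emanates from it. Finally, in the original units $|\Omega|\le(V/a)(1+k+C\varepsilon)$. Any limit $\bar\omega>V/r_d$ is met by taking $a$ equal or close to $r_d$, and then $k$ and $\varepsilon$ small.
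\end{myremark}

\section{A New Algorithm for a Moving Target and Its Stability}\label{sec:new}

We now allow the target to move. Let $b>0$ and $\lambda=\alpha/4$, and define the measured quantity
\[
s=r\dot r+\lambda\Delta/2=\tfrac12(\dot\Delta+\lambda\Delta).
\]
Let $\varphi(r)\in[0,1]$ be a smooth function that equals one near $r_d$ and vanishes for $|r-r_d|\ge\theta$. The second algorithm is
\begin{equation}\label{eq:law2}
\begin{gathered}
\Omega=\Big(\tau,\ -k\frac{r\dot r}{h},\ 1\Big)+v\,(\lambda,-1,0),\\
v=\kappa\,\varphi(r)\sign(s),
\end{gathered}
\end{equation}
with $\kappa>0$. Solutions are those of the differential inclusion with $\sign(0)=[-1,1]$. They exist for all time~\cite{Filippov88}, but need not be unique.

\begin{theorem}\label{th:moving}
Consider~\eqref{eq:dynamics} under the algorithm~\eqref{eq:law2}, with $b>0$ and $0<k\le1$. Choose $\varepsilon$, $\theta$, $\kappa$ and $W$ positive and sufficiently small, in this order. Let $p_T(\cdot)$ be any trajectory whose velocity is Lipschitz and satisfies $|w|\le W$ and $|\dot w|\le W$. Then, for almost every initial state $(p,Q)\in\R^3\times SO(3)$, every solution has $s(t)=0$ for all large $t$. Consequently $r\to r_d$ and $\dot r\to0$ exponentially. In addition, $\limsup_{t\to\infty}|q-q^+|\le C\sqrt W$, with $C$ independent of $W$.
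\end{theorem}

Fix $\varepsilon$ so small that Theorem~\ref{th:main} holds, that $\beta<\lambda/2$, and that Lemma~\ref{lem:cone} gives $\rho^2\le R^2/2$ whenever $\sigma\le\varepsilon$. Constants may now depend on $\varepsilon$, but not on $\theta$, $\kappa$ or $W$. We take $W\le1$, so that $|\dot r|\le2$.

For a moving target, $r\dot r=-x+(p_T-p)\cdot w$. Every solution therefore satisfies~\eqref{eq:pert} with $\sigma=2\kappa+W$. The input $v$ adds $v(z,\lambda z,0)$ to the derivative of $(x,\eta,\Delta/2)$. Differentiating $s$ gives, almost everywhere,
\begin{equation}\label{eq:sdot}
\dot s=-\eta+kxz/h-\lambda x-vz+O(Wh).
\end{equation}

\begin{lemma}\label{lem:trap}
There is a compact neighborhood $N$ of $q^+$, independent of $\theta$, $\kappa$ and $W$, such that every solution that meets $N$ satisfies the conclusions of Theorem~\ref{th:moving}.
\end{lemma}

\begin{proof}
Near $q^+$, with $\zeta$ and $J$ as in~\eqref{eq:J},
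\[
\dot\zeta=J\zeta+bv(1,\lambda,0)^T+O(|\zeta|^2+\kappa|\zeta|+W).
\]
For the input vector $(1,\lambda,0)^T$ and the output $\zeta_1-\lambda\zeta_3$, the linear part has transfer function
\[
H(\nu)=\frac{(\nu+\lambda)^2}{D(\nu)},\qquad D(\nu)=\nu^3+\alpha\nu^2+\nu+\beta .
\]
The realization is minimal because $D(-\lambda)=3\lambda^3-\lambda+\beta<0$. For real $\omega$,
\begin{multline*}
|D(i\omega)|^2\operatorname{Re}H(i\omega)\\
=\lambda^2\beta+(2\lambda-\beta-\alpha\lambda^2)\omega^2+(\alpha-2\lambda)\omega^4 ,
\end{multline*}
and all three coefficients are positive. Since $D$ is Hurwitz, $H$ is strictly positive real. The Kalman--Yakubovich--Popov lemma~\cite[Lemma~6.3]{Khalil02} gives a positive definite $P$ with
\[
J^TP+PJ\prec0,\qquad P(1,\lambda,0)^T=(1,0,-\lambda)^T .
\]

Let $U=\zeta^TP\zeta$. We have $\zeta_1-\lambda\zeta_3=-s+O(W)$ and $vs\ge0$. For small $\kappa$, it follows that
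\[
\dot U\le-cU+CW
\]
on a fixed neighborhood of $q^+$. Let $N$ be a sublevel set of $U$ in this neighborhood on which $z\ge b/2$. For small $W$ it is forward invariant, and solutions in it eventually satisfy $|\zeta|\le C\sqrt W$.

From then on $\varphi=1$ if $W$ is small. By~\eqref{eq:sdot}, $\frac{d}{dt}|s|\le-\kappa b/2+C\sqrt W$ whenever $s\ne0$. This bound is negative for small $W$. So $s$ reaches zero in finite time and stays there, after which $\dot\Delta=-\lambda\Delta$.
\end{proof}

\begin{lemma}\label{lem:south}
There is a $c_1>0$ such that every solution that never meets $N$ eventually remains in $\Sigma=\{z<-c_1h\}$.
\end{lemma}

\begin{proof}
Recall that $q^-$ is the only minimizer of $\Vcal$. Choose $\Vcal(q^-)<\ell'<\ell<0$ so that the compact set $\{\Vcal\le\ell\}$ lies in $\{z<0\}$. Choose $c_1<1/2$ so that this set lies in $\Sigma$.

The right side of~\eqref{eq:Vdot} is asymptotic to $\varepsilon h/2$ at infinity. It is therefore at least $ch$ on $\{\Vcal\ge\ell'\}\setminus N$. Since $b>0$, we have $|\gamma Z|\le C$, and~\eqref{eq:d} gives
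\[
e^\Psi|\nabla\Vcal\cdot d|=|\nabla Z\cdot d-\gamma Z\,\xi\cdot d|\le C\sigma h .
\]
For small $\sigma$, it follows that $\dot\Vcal\ge che^{-\Psi}$ on $\{\Vcal\ge\ell'\}\setminus N$.

Consider a solution that avoids $N$. If $\Vcal\le\ell$ at all times, it stays in $\Sigma$. Otherwise $\Vcal$ increases from some time on. As $\Vcal$ is bounded, $he^{-\Psi}$ is integrable in time. Together with $|\dot r|\le2$, this forces $r\to\infty$. Then $\Vcal$ increases to zero, so eventually $Z<0$. Lemma~\ref{lem:cone} gives $z\le-R/\sqrt2<-h/2$ for all large $t$.
\end{proof}

It remains to show that these solutions are rare. We work with the full state $X=(p,Q)$ and the product of Lebesgue and Haar measure. Let $L_i$ be the vector field $\dot p=0$, $\dot Q=Qe_i^\times$. These fields are divergence free, and
\begin{equation}\label{eq:L}
L_ir=0,\qquad L_1(r\dot r)=0,\qquad L_2(r\dot r)=z .
\end{equation}
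The input $v$ acts along $L=\lambda L_1-L_2$, and $Ls=-z$.

\begin{lemma}\label{lem:volume}
Let $X(\cdot)$ be a solution that avoids $N$ on $[t_1,t_2]$. For terminal states near $X(t_2)$, the backward solution on $[t_1,t_2]$ is unique, and the map $\Phi$ from the state at $t_2$ to the state at $t_1$ is Lipschitz. If the solution lies in $\Sigma$ on $[t_1,t_2]$, then near $X(t_2)$ the map $\Phi$ multiplies measure by at most $e^{-kc_1(t_2-t_1)}$.
\end{lemma}

\begin{proof}
For the first claim, by compactness it suffices to prove backward Lipschitz dependence near each point $(t,X(t))$. There are three cases.

(i) \emph{$s\ne0$ or $|r-r_d|>\theta$.} The vector field is locally Lipschitz in $X$, and Gronwall's inequality applies.

(ii) \emph{$s=0$, $|r-r_d|\le\theta$ and $z\ge0$.} Here $x=O(\theta+W)$, so $q$ is close to the half circle $\{x=0,\ r=r_d,\ z\ge0\}$. On this half circle $\eta$ vanishes only at $q^+$. Since $q\notin N$, we have $|\eta|\ge c$ for small $\theta$ and $W$. By~\eqref{eq:sdot}, $\dot s=-\eta+O(\theta+\kappa+W)$. All nearby solutions thus cross $s=0$ in the same direction, at a rate bounded away from zero.

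Take two of them, initially $\delta$ apart. They stay $O(\delta)$ apart until one crosses. The other then crosses within time $O(\delta)$, so they remain $O(\delta)$ apart. This holds in either time direction.

(iii) \emph{$z<0$.} Since $Ls>0$, we may use local coordinates $(s,Y)$, where $Y$ consists of five first integrals of $L$. This change of coordinates is smooth in $X$ and Lipschitz in $t$. The system becomes
\[
(\dot s,\dot Y)=F(t,s,Y)+\big(\kappa\varphi|z|\sign(s),\,0\big),
\]
where $F$ and $\kappa\varphi|z|\ge0$ are Lipschitz in $(s,Y)$, uniformly in $t$. The signum is bounded and nondecreasing. Hence the difference $\tilde X$ of two solutions in these coordinates obeys $\frac{d}{dt}|\tilde X|^2\ge-K|\tilde X|^2$ for a local constant $K$. This gives backward Lipschitz dependence.

For the second claim, replace $\sign(s)$ by $\tanh(js)$, and let $\Phi_j$ be the resulting backward maps. Uniform limits of solutions of these systems solve the inclusion. By backward uniqueness, the solutions ending near $X(t_2)$ converge uniformly as $j\to\infty$, and they lie in $\Sigma$ for large $j$. Case (iii) applies throughout $\Sigma$ with $K$ independent of $j$, so the maps $\Phi_j$ are uniformly Lipschitz. By~\eqref{eq:L}, the divergence of the smoothed system is
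\[
-\frac{kz}{h}-z\,\kappa\varphi\,\frac{j}{\cosh^2(js)}\ \ge\ kc_1\quad\text{in }\Sigma .
\]
Liouville's formula places the Jacobian of $\Phi_j$ in $(0,e^{-kc_1(t_2-t_1)}]$. When uniformly Lipschitz maps converge uniformly, their Jacobians converge weakly~\cite[Sec.~8.2.4]{Evans10}. So the Jacobian of $\Phi$ lies in $[0,e^{-kc_1(t_2-t_1)}]$ almost everywhere. The area formula gives the claim.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{th:moving}:}
For positive integers $T$ and $n$, let $\mathcal E_{T,n}$ be the set of states at time $T$ with $r\le n$ from which some solution stays in $\Sigma$ forever. At time $T+t$, these solutions have $r\le n+2t$, and so lie in a set of measure at most $C(n+2t)^3$. Since $\Sigma$ is disjoint from $N$, Lemma~\ref{lem:volume} bounds the outer measure of $\mathcal E_{T,n}$ by
\[
C(n+2t)^3e^{-kc_1t}.
\]
Letting $t\to\infty$ shows that $\mathcal E_{T,n}$ is a null set.

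By Lemma~\ref{lem:south}, a solution that never meets $N$ has $X(T)\in\mathcal E_{T,n}$ for some $T$ and $n$. By Lemma~\ref{lem:volume}, $X(0)$ is a locally Lipschitz function of $X(T)$ for such solutions. Their initial states therefore lie in a countable union of null sets. From any other initial state, every solution meets $N$, and Lemma~\ref{lem:trap} applies.\hfill$\blacksquare$

\begin{myremark}
In the original units, \eqref{eq:law2} satisfies $|\Omega|\le(V/a)(1+2k+\sup|\tau|+2\kappa)$. As in Remark~\ref{rem:sharp}, any limit $\bar\omega>V/r_d$ can be met, with $W$ depending on $\bar\omega$. The null set in Theorem~\ref{th:moving} depends on the target trajectory, which is fixed independently of the initial state of the UAV. Once the UAV has entered $N$, Lemma~\ref{lem:trap} also covers a target that reacts to it within the same bounds.
\end{myremark}

\section{Conclusion and Future Work}\label{sec:conclusion}

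Memoryless feedback of range and range rate suffices for almost global circumnavigation in three dimensions. For a stationary target, a smooth law with a small roll gain fails on exactly one trajectory of the relative motion, which is the least possible. With an offset orbit and a small signum term, the range error also vanishes for slowly maneuvering targets, from almost every initial state. The thresholds on the gains and on the target motion have not been evaluated, and finding the largest admissible target speed is a natural next problem. Measurement noise and limits on the bank and climb angles also remain to be studied.

\end{document}
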